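# A short proof of the asymptotic normality of the maximum randomized pairwise likelihood estimator

Claude

*Autonomous unpublished manuscript*

**Contents**

A Setting and results
B Proofs of the theorems
C Proof of the proposition
D Proofs of the lemmas in Section B

## A Setting and results

### A.1 The randomized pairwise likelihood

We give an elementary proof of the main result of Mazo, Karlis and Rau (2024), their Theorem 3, on asymptotic normality when the sampling parameter goes to zero. The same argument yields their Theorems 1 and 2, and shows that the tail condition of Theorem 3 can be replaced by $n\pi_n\to\infty$. The numbering of their results, and the hypotheses as they are used in the proofs, follow the supplement (Mazo et al., 2023).

Let $X_1,X_2,\ldots$ be i.i.d. random vectors in $\mathbf R^d$. Let $\mathcal A$ be the set of pairs of coordinates and $A$ its cardinality. For each $a\in\mathcal A$, let $f_a(\cdot;\theta)$ be bivariate probability densities with respect to a measure $\mu_a$, indexed by $\theta$ in an open set $\Theta\subset\mathbf R^q$. The subvector $X_1^{(a)}$ has density $f_a(\cdot;\theta_0)$. The integers $d$ and $q$ are fixed. Put $\ell_a(x;\theta)=\log f_a(x^{(a)};\theta)$, and write $\dot\ell_a$ and $\ddot\ell_a$ for its gradient and Hessian matrix in $\theta$. Vectors and matrices carry the Euclidean norm of their entries.

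For each $n$, the weights $W_{ni}^{(a)}$, $i\le n$, $a\in\mathcal A$, are Bernoulli variables with mean $\pi_n\in(0,1]$, independent of one another and of the data. The randomized pairwise log-likelihood is

$$L_n^{\mathrm{RPL}}(\theta)=\frac1{n\pi_n}\sum_{i=1}^n\sum_{a\in\mathcal A}W_{ni}^{(a)}\ell_a(X_i;\theta).$$

Fix a compact set $\Lambda\subset\Theta$ containing $\theta_0$. A maximum randomized pairwise likelihood estimator (MRPLE) is a random point $\hat\theta_n\in\Lambda$ that maximizes $L_n^{\mathrm{RPL}}$ over $\Lambda$.

**Assumption 1.** For every $a$, the map $\theta\mapsto\ell_a(X_1;\theta)$ is almost surely three times differentiable. Its first and second derivatives are square integrable at each $\theta$. Its third partial derivatives are bounded in absolute value, uniformly in $\theta$, by a square integrable variable $\Psi_a(X_1)$. The two identities that come from differentiating under the integral sign hold at $\theta_0$:

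$$\mathrm E\,\dot\ell_a(X_1;\theta_0)=0,\qquad \mathrm E\,\ddot\ell_a(X_1;\theta_0)=-\mathrm E\,\dot\ell_a(X_1;\theta_0)\dot\ell_a(X_1;\theta_0)^\top .$$

**Assumption 2.** The only maximizer of $\theta\mapsto\sum_a\mathrm E\,\ell_a(X_1;\theta)$ is $\theta_0$.

### A.2 Consistency and asymptotic normality

Define

$$S=\sum_a\mathrm E\,\dot\ell_a(X_1;\theta_0)\dot\ell_a(X_1;\theta_0)^\top,\qquad C=\sum_{a\ne b}\mathrm E\,\dot\ell_a(X_1;\theta_0)\dot\ell_b(X_1;\theta_0)^\top .$$

As in the original statements, which involve $S^{-1}$, the matrix $S$ is taken to be invertible.

**Theorem A.1.** *Under Assumptions 1 and 2, if $n\pi_n\to\infty$ then $\hat\theta_n\xrightarrow{P}\theta_0$.*

**Theorem A.2.** *Let Assumptions 1 and 2 hold and let $\theta_0$ be an interior point of $\Lambda$. If $n\pi_n\to\infty$ and $\pi_n\to\pi\in[0,1]$, then*

$$\sqrt{n\pi_n}\,(\hat\theta_n-\theta_0)\xrightarrow{d}N\left(0,\;S^{-1}+\pi S^{-1}CS^{-1}\right).$$

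Theorem A.1 contains Theorem 2 of Mazo et al., and Theorem A.2 with constant $\pi_n$ is their Theorem 1. Their Theorem 3 gives the limit $N(0,S^{-1})$ when $\pi_n\to0$ and a tail condition holds. That condition guarantees the hypothesis of their Lemma E.3 for the derivatives of the $\ell_a$. In particular, writing $\dot\ell_{al}$ for the $l$th component of $\dot\ell_a(X_1;\theta_0)$, it implies

$$\frac1{\pi_n}\,\mathrm E\left[\dot\ell_{al}^{\,4}\exp\left(-\frac{\kappa n\pi_n}{\sum_b\dot\ell_{bl}^{\,2}}\right)\right]\to0\qquad\text{for all }a,\ l\text{ and }\kappa>0, \tag{1}$$

where the integrand is zero when $\dot\ell_{al}=0$. The next proposition shows that Theorem A.2 with $\pi=0$ is strictly stronger than their Theorem 3, and that the requirement $n\pi_n\to\infty$ cannot be relaxed. It is not used in the proofs of the theorems.

**Proposition A.1.**

*(i) Condition (1) implies $n\pi_n\to\infty$. It fails in every model for $\pi_n=(\log n)/n$.*

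*(ii) If $n\pi_n\not\to\infty$ and $\Lambda\neq\{\theta_0\}$, then some sequence of MRPLEs is inconsistent.*

### A.3 Comparison with earlier proofs

Mazo et al. (2023) prove a uniform law of large numbers by bracketing and deduce consistency from Theorem 5.7 of van der Vaart (1998). They then linearize the estimator by checking the stochastic expansion required by Theorem 3.2.16 of van der Vaart and Wellner (1996). For the central limit theorem with $\pi_n\to0$, they center the weights and verify Lindeberg's condition by the inequalities of Cauchy–Schwarz and Hoeffding. This step produces the tail condition, which must then be checked model by model (their Propositions 3 and 5 and Section H).

The proof below needs none of these steps. We leave the weights uncentered, so that an observation contributes exactly zero outside an event of probability at most $A\pi_n$. This event is independent of the data, and its probability cancels the factor $1/\pi_n$ in the normalization. The usual proof of the i.i.d. central limit theorem then applies, whether $\pi_n$ vanishes or not. Moreover, the weights are nonnegative, so pointwise bounds on the $\ell_a$ pass to the randomized sums. We therefore only take limits of averages of fixed functions.

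The other ingredients are classical. The covering argument is due to Wald (1949) and the expansion of the likelihood equation to Cramér (1946). The square-root bound on a log-likelihood ratio appears in the proof of Lemma 5.35 of van der Vaart (1998). For the expansion of characteristic functions, see Billingsley (1995, Sections 26–27). Part (i) of Lemma B.1 is Lemma E.1 of Mazo et al. (2023), and we reprove it by Chebyshev's inequality as they do.

Among related results, Dillon and Lebanon (2010) apply the classical expansion to stochastic composite likelihoods with fixed selection probabilities. Wang, Zou and Wang (2022) allow vanishing and data-dependent probabilities, but they sample whole observations and assume a concave criterion and a fourth-moment bound. Alfonzetti et al. (2025) study a stochastic gradient estimator, and Bevilacqua et al. (2026) study thinned pairwise likelihoods for spatial data.

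## B Proofs of the theorems

For a family $g=(g_a)_{a\in\mathcal A}$ of functions on $\mathbf R^d$, with real, vector or matrix values, put

$$M_ng=\frac1{n\pi_n}\sum_{i=1}^n\sum_aW_{ni}^{(a)}g_a(X_i),\qquad Mg=\sum_a\mathrm E\,g_a(X_1).$$

We call $g$ square integrable if every $g_a(X_1)$ is. The map $M_n$ is linear and preserves inequalities. Write $\ell(\theta)$ for the family $(\ell_a(\cdot;\theta))_a$, and similarly for the derivatives. Then $L_n^{\mathrm{RPL}}(\theta)=M_n\ell(\theta)$ and $M\ddot\ell(\theta_0)=-S$.

We use two lemmas, both proved in Section D.

**Lemma B.1.** *Suppose that $n\pi_n\to\infty$.*

*(i) If $g$ is square integrable, then $M_ng\xrightarrow{P}Mg$.*

*(ii) If Assumption 1 holds and $\pi_n\to\pi$, then $\sqrt{n\pi_n}\,M_n\dot\ell(\theta_0)\xrightarrow{d}N(0,S+\pi C)$.*

**Lemma B.2.** *Under Assumption 1, for every $\theta\in\Theta$ there are an open ball $U\subset\Theta$ centered at $\theta$ and a square integrable family $K\ge0$ such that, almost surely, for all $\eta\in U$ and all $a$,*

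$$\max\left\{|\ell_a(X_1;\eta)-\ell_a(X_1;\theta)|,\ \|\ddot\ell_a(X_1;\eta)-\ddot\ell_a(X_1;\theta)\|\right\}\le K_a(X_1)\,\|\eta-\theta\|.$$

### Proof of Theorem A.1

Fix $\theta\in\Lambda$ with $\theta\ne\theta_0$. Since $\log u\le2(\sqrt u-1)$,

$$\ell_a(x;\theta)-\ell_a(x;\theta_0)\le h_a(x):=2\sqrt{\frac{f_a(x^{(a)};\theta)}{f_a(x^{(a)};\theta_0)}}-2 .$$

The likelihood ratio has mean at most one, so $h$ is square integrable. Expanding the square below shows that

$$Mh=-\sum_a\int\left(\sqrt{f_a(\cdot;\theta)}-\sqrt{f_a(\cdot;\theta_0)}\right)^2\mathrm d\mu_a .$$

This number is strictly negative. Otherwise $\theta$ and $\theta_0$ would give the same bivariate densities, and $\theta$ would be a second maximizer in Assumption 2.

Take $U$ and $K$ from Lemma B.2 at $\theta$. Choose $r>0$ so small that the open ball $B(\theta,r)$ lies in $U$ and $M(h+rK)<0$. On the event $\hat\theta_n\in B(\theta,r)$,

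$$0\le M_n\ell(\hat\theta_n)-M_n\ell(\theta_0)\le M_n(h+rK).$$

By Lemma B.1 (i), the right-hand side converges in probability to a negative constant. Hence $P(\hat\theta_n\in B(\theta,r))\to0$. For each $\varepsilon>0$, finitely many such balls cover the compact set $\{\theta\in\Lambda:\|\theta-\theta_0\|\ge\varepsilon\}$, and so $P(\|\hat\theta_n-\theta_0\|\ge\varepsilon)\to0$. $\square$

### Proof of Theorem A.2

Take $U$ and $K$ from Lemma B.2 at $\theta_0$, and shrink $U$ so that $U\subset\Lambda$. By Theorem A.1, the event $\hat\theta_n\in U$ has probability tending to one. On this event the gradient $M_n\dot\ell(\hat\theta_n)$ is zero, and therefore

$$M_n\dot\ell(\theta_0)=H_n(\hat\theta_n-\theta_0),\qquad H_n:=-\int_0^1M_n\ddot\ell\big(\theta_0+s(\hat\theta_n-\theta_0)\big)\,\mathrm ds .$$

Off this event, set $H_n=S$. Lemma B.2, Lemma B.1 (i) and Theorem A.1 give

$$\|H_n-S\|\le\|M_n\ddot\ell(\theta_0)+S\|+\|\hat\theta_n-\theta_0\|\,M_nK\xrightarrow{P}0 .$$

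So, with probability tending to one, $H_n$ is invertible and

$$\sqrt{n\pi_n}\,(\hat\theta_n-\theta_0)=H_n^{-1}\sqrt{n\pi_n}\,M_n\dot\ell(\theta_0).$$

By Lemma B.1 (ii) and Slutsky's lemma, the limit law is $N\big(0,S^{-1}(S+\pi C)S^{-1}\big)$. $\square$

## C Proof of the proposition

(i) Since $S\ne0$, there are $a$, $l$ and $\delta>0$ such that $c:=\delta^4P(|\dot\ell_{al}|\ge\delta)>0$. Take $\kappa=\delta^2/2$ and restrict the expectation in (1) to the event $|\dot\ell_{al}|\ge\delta$. This bounds the left-hand side of (1) from below by

$$c\,\pi_n^{-1}e^{-n\pi_n/2}.$$

As $\pi_n\le1$, the bound can go to zero only if $n\pi_n\to\infty$. For $\pi_n=(\log n)/n$ it equals $c\sqrt n/\log n$, which diverges.

(ii) Along a subsequence, $n\pi_n\le c'$ for some constant $c'$. Along it, the probability that all the weights are zero is $(1-\pi_n)^{nA}$, whose lower limit is at least $e^{-c'A}>0$. When all the weights are zero, every point of $\Lambda$ is a maximizer. An MRPLE that takes a fixed value $\theta_1\ne\theta_0$ on this event is inconsistent. $\square$

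## D Proofs of the lemmas in Section B

### Proof of Lemma B.1

(i) We may work componentwise. For each $a$, the variable $(n\pi_n)^{-1}\sum_iW_{ni}^{(a)}g_a(X_i)$ has mean $\mathrm E\,g_a(X_1)$ and variance at most $\mathrm E[g_a(X_1)^2]/(n\pi_n)$, which goes to zero. Apply Chebyshev's inequality and sum over $a$.

(ii) Fix $t\in\mathbf R^q$ and put

$$Z_a=t^\top\dot\ell_a(X_1;\theta_0),\qquad G=\sum_a|Z_a|,\qquad Y_n=\frac1{\sqrt{n\pi_n}}\sum_aW_{n1}^{(a)}Z_a .$$

Then $t^\top\sqrt{n\pi_n}\,M_n\dot\ell(\theta_0)$ is a sum of $n$ independent copies of $Y_n$. The product $W_{n1}^{(a)}W_{n1}^{(b)}$ has mean $\pi_n$ if $a=b$ and $\pi_n^2$ otherwise. Hence

$$\mathrm E\,Y_n=0,\qquad n\,\mathrm E\,Y_n^2=t^\top(S+\pi_nC)\,t .$$

We always have $|Y_n|\le G/\sqrt{n\pi_n}$. Furthermore, $Y_n=0$ unless some $W_{n1}^{(a)}$ equals one, an event that is independent of $G$ and has probability at most $A\pi_n$. Therefore

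$$n\,\mathrm E\left[Y_n^2\min(1,|Y_n|)\right]\le A\,\mathrm E\left[G^2\min\left(1,\frac G{\sqrt{n\pi_n}}\right)\right]\to0, \tag{2}$$

by dominated convergence, since $\mathrm E\,G^2<\infty$. Combining (2) with the Taylor bound $|e^{\mathrm iy}-1-\mathrm iy+y^2/2|\le y^2\min(1,|y|)$, valid for real $y$, we get

$$\left(\mathrm E\,e^{\mathrm iY_n}\right)^n=\left(1-\frac{t^\top(S+\pi C)\,t+o(1)}{2n}\right)^n\to\exp\left(-\tfrac12\,t^\top(S+\pi C)\,t\right).$$

The left-hand side is the characteristic function of $\sqrt{n\pi_n}\,M_n\dot\ell(\theta_0)$ at $t$, so the claim follows from Lévy's continuity theorem. $\square$

### Proof of Lemma B.2

Let $U\subset\Theta$ be an open ball centered at $\theta$ with radius at most one, and put

$$K_a=\|\dot\ell_a(\cdot;\theta)\|+\|\ddot\ell_a(\cdot;\theta)\|+q^{3/2}\Psi_a .$$

This family is square integrable by Assumption 1. For $\eta\in U$, the mean value inequality gives in turn

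$$\|\ddot\ell_a(\cdot;\eta)-\ddot\ell_a(\cdot;\theta)\|\le q^{3/2}\Psi_a\|\eta-\theta\|,\qquad\|\dot\ell_a(\cdot;\eta)\|\le K_a,\qquad|\ell_a(\cdot;\eta)-\ell_a(\cdot;\theta)|\le K_a\|\eta-\theta\|.\qquad\square$$

## References

Alfonzetti, G., R. Bellio, Y. Chen, and I. Moustaki (2025). When composite likelihood meets stochastic approximation. *Journal of the American Statistical Association*. arXiv:2310.04165.

Bevilacqua, M., F. Cuevas-Pacheco, and C. Caamaño-Carrillo (2026). Fast stochastic nearest neighbor pairwise composite likelihood for massive spatial datasets. arXiv:2607.06142.

Billingsley, P. (1995). *Probability and Measure* (3rd ed.). Wiley.

Cramér, H. (1946). *Mathematical Methods of Statistics*. Princeton University Press.

Dillon, J. V. and G. Lebanon (2010). Statistical and computational tradeoffs in stochastic composite likelihood. arXiv:1003.0691.

Mazo, G., D. Karlis, and A. Rau (2023). Supplement to "A randomized pairwise likelihood method for complex statistical inferences". Version of April 25, 2023, hal-03126620v4.

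Mazo, G., D. Karlis, and A. Rau (2024). A randomized pairwise likelihood method for complex statistical inferences. *Journal of the American Statistical Association 119*, 2317–2327.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *The Annals of Mathematical Statistics 20*(4), 595–601.

Wang, J., J. Zou, and H. Wang (2022). Sampling with replacement vs Poisson sampling: a comparative study in optimal subsampling. arXiv:2205.08588.
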